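\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newcommand\K{\mathbf{K}}\newcommand\I{\mathbf{I}}\newcommand\m{\mathbf{m}}
\newcommand\M{\mathbf{M}}\newcommand\Rg{\mathbf{R}}\newcommand\Lc{\mathbf{L}}
\newcommand\ch{\mathcal{H}}\newcommand\N{\mathbb{N}}

\title{Regression at Fixed Inputs and the Totality Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a set $X$ of $n$ inputs, and let an adversary choose labels in $\N$ whose conditional prefix complexities sum to at most $k$. We ask how far the complexity of the simplest total function fitting the labels can exceed $k$. As $k\to\infty$, the lower limit of this overhead is the largest amount of information that one input has about the totality problem $\mathbf{0}''$. The upper limit is the largest amount that one input has about the halting problem, plus the complexity of $X$ given the halting problem. If the simplest function is replaced by the universal prior on total functions, the worst overhead over all labels is the largest halting information of one input. The three identities hold for every $X$, with an error $O(n+\log\K(X))$ that does not depend on the labels.
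\end{abstract}

\section{Introduction}
A regression problem consists of distinct inputs $X=\{x_1,\dots,x_n\}\subset\N$ and labels $y_1,\dots,y_n\in\N$. A function \emph{fits} the sample $S=\{(x_i,y_i)\}$ if it sends each $x_i$ to $y_i$. Let $\Rg(S)$ be the least complexity of a total computable function that fits $S$. The \emph{cost} of $S$ is $\Lc(S)=\sum_i\K(y_i|x_i)$, the number of bits needed when each point has its own partial program. Epstein \cite{Ep23} compared these quantities using $\I(S;\ch)$, the information that the sample has about the halting sequence.

\medskip\noindent\textbf{Theorem} \cite{Ep23}\textbf{.} \textit{$\Rg(S)\le \Lc(S)+\I(S;\ch)+O(\log(\Lc(S)+\I(S;\ch)))$.}\medskip

Both extra terms depend on the labels, and both are unbounded on a fixed $X$. Yet the true overhead is bounded, because a program that memorizes $X$ gives $\Rg(S)\le\Lc(S)+\K(X)+O(1)$. So each set of inputs has a finite worst-case overhead of its own. What is it, and is it halting information? For a budget $k$, put
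$$\Delta_X(k)=\max\{\Rg(S): S\text{ is a sample on }X,\ \Lc(S)\le k\}-k .$$
We find both limits of this sequence. The lower limit is governed by the jump $\ch'$ of the halting sequence, which is Turing equivalent to the set of total programs.

\medskip\noindent\textbf{Theorem.} \textit{For every set $X$ of $n\ge1$ inputs, with error $O(n+\log\K(X))$,}
$$\liminf_{k\to\infty}\Delta_X(k)=\max_i\I(x_i;\ch'),\qquad
\limsup_{k\to\infty}\Delta_X(k)=\max_i\I(x_i;\ch)+\K(X|\ch).$$

Halting information alone is the answer to the Bayesian form of the question. Let $\M(S)$ be the universal probability of the set of total programs that fit $S$.

\medskip\noindent\textbf{Theorem.} \textit{For every set $X$ of $n\ge1$ inputs, with error $O(n+\log\K(X))$,}
$$\sup_{S\text{ on }X}\big(-\log\M(S)-\Lc(S)\big)=\max_i\I(x_i;\ch).$$

For $n=1$, this says that $\I(x;\ch)$ measures the largest advantage that partial programs have over total programs on the input $x$. The following values, each correct to $O(\log\ell)$, show that the three quantities differ already for a single $\ell$-bit input. Here $\Omega$ is Chaitin's number and $\Omega^\ch$ is its relativization to $\ch$.
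\begin{center}
\begin{tabular}{l|ccc}
input $x$ & overhead of $\M$ & $\liminf\Delta$ & $\limsup\Delta$\\\hline
a string with $\K(x|\ch')\ge\ell$ & $0$ & $0$ & $\ell$\\
the first $\ell$ bits of $\Omega^{\ch}$ & $0$ & $\ell$ & $\ell$\\
the first $\ell$ bits of $\Omega$ & $\ell$ & $\ell$ & $\ell$
\end{tabular}
\end{center}
The input in the second row has almost no halting information. Even so, at every large budget it has a label for which no total program does much better than memorizing the input.

Earlier lower bounds of this kind exhibit particular hard instances. Epstein \cite{Ep21} constructed samples on which the classification version of his bound is tight. Manoj and Srebro \cite{MS23} bounded the overhead for binary labels using the logarithm of the input length, and found pairs of inputs that require this term. For one point, $\Rg$ is a prefix version of total conditional complexity, which exceeds ordinary conditional complexity by almost the whole length for suitable strings \cite{MMSV10}. B\'edard \cite{Be20} related a different gap, between conditional sophistication and conditional depth, to the halting information of the condition. Our identities give matching upper and lower bounds for every set of inputs. They use the idea of Vereshchagin \cite{Ve02}, developed in \cite{BMSV12}, that a large number can stand in for the halting oracle. The clocks in our upper bounds play the role of the prefix of $\Omega$ in \cite{Ep23}.

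The statements about $\Delta_X$ are asymptotic for fixed $X$, and we give no rate. They therefore complement Epstein's theorem and do not contain it. The lower bounds use very large labels. An error of order $n$ cannot be avoided in a machine-independent statement, since lengthening every program by one bit adds $n$ to $\Lc$ and only $1$ to $\Rg$.

\section{Conventions}
Finite objects are identified with natural numbers, and $\|p\|$ is the length of the string $p$. We fix a universal prefix-free machine $U$ and write $U_x(p)$ for its output on program $p$ with condition $x$. It defines the prefix complexity $\K(y|x)$. The machine may be given an oracle, and a query diverges if none is given. Hence $\I(x;A)=\K(x)-\K(x|A)$ is nonnegative for every oracle $A$. The sequence $\ch$ encodes the halting problem, and $\ch'$ encodes the halting problem relative to $\ch$. We put $\m(x)=2^{-\K(x)}$ and $\m(B)=\sum_{x\in B}\m(x)$. With $\varphi_e$ a standard numbering of the partial computable functions,
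$$\Rg(S)=\min\{\K(e):\varphi_e\text{ is total and fits }S\},\qquad
\M(S)=\m(\{e:\varphi_e\text{ is total and fits }S\}).$$
We abbreviate $\Rg(\{(x,y)\})$ and $\M(\{(x,y)\})$ to $\Rg(x,y)$ and $\M(x,y)$.

Constants in $O(\cdot)$ depend only on $U$ and the numbering. Those in $O_X(\cdot)$, and the thresholds implied by ``large'', may also depend on the inputs. Inside $O(\cdot)$, $\log a$ means $\log(a+2)$. Note that $\K(x_i)\le\K(X)+O(\log n)$.

We use two standard theorems, also relative to oracles \cite{LV08}. The coding theorem gives $\K(x|z)\le-\log\mu(x)+O(1)$ for a semimeasure $\mu$ that is lower semicomputable uniformly from $z$. The chain rule is $\K(x,y)=\K(x)+\K(y|x,\K(x))\pm O(1)$. Applying it in both orders yields
\begin{equation}\label{eq:sym}
\K(y|x)\le\K(y)-\K(x)+\K(x|y,\K(y))+O(\log\K(x)).
\end{equation}
The first lemma follows by replacing $\ch$ with its approximation at time $y$.

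\begin{lmm}[\cite{Ve02,BMSV12}]\label{lmm:lim}
For fixed $x,z$ and all large $y$, $\K(x|z,y)\le\K(x|z,\ch)+O(1)$.
\end{lmm}

Niederreiter and Xing \cite{NX96} constructed $(t,n)$-sequences in base $2$ with $t=O(n)$. Such a sequence assigns infinite binary sequences $\alpha_1(v),\dots,\alpha_n(v)$ to each $v\in\N$, with the following property. For any strings $p_1,\dots,p_n$ of total length $\sigma$, each block $[a2^{\sigma+t},(a+1)2^{\sigma+t})$, $a\in\N$, contains exactly $2^t$ integers $v$ such that every $p_j$ is a prefix of $\alpha_j(v)$. Any $2^{\sigma+t+1}$ consecutive integers include such a block. Truncation shows that the finite array below exists, and exhaustive search finds it.

\begin{lmm}[\cite{NX96}]\label{lmm:net}
There is an integer constant $c$ such that from $n$ and $N$ one can compute strings $\alpha_j(v)\in\{0,1\}^N$, for $1\le j\le n$ and $0\le v<2^N$, with this property. For any strings $p_1,\dots,p_n$ of total length $\sigma$, any $2^{\sigma+cn}$ consecutive integers in $[0,2^N)$ include a $v$ such that $p_j$ is a prefix of $\alpha_j(v)$ for all $j$.
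\end{lmm}

\section{Results}
Throughout, $h=\max_i\I(x_i;\ch)$ and $h'=\max_i\I(x_i;\ch')$. We treat the prior first, then the lower limit, then the upper limit.

\begin{lmm}\label{lmm:small}
Let $A$ be $\ch$ or $\ch'$. If program $e$ enumerates $B$ with oracle $A$, and $\m(B)\le2^{-g}$ with $g\in\N$, then $\I(x;A)\ge g-\K(e,g)-O(1)$ for all $x\in B$.
\end{lmm}
\begin{proof}
The function equal to $2^g\m(x)$ on $B$ and to $0$ elsewhere is a semimeasure, lower semicomputable from $e$, $g$ and $A$. Apply the coding theorem.
\end{proof}

Both of the main upper bounds rest on a queue. Each input submits its halting computations as jobs. One clock serves all inputs in parallel, and it advances only while the waiting inputs have enough weight.

Formally, a \emph{job list} computably presents finitely many jobs at each stage $s=1,2,\dots$. Each job has an owner $x\in\N$ and a positive rational length. Let $\omega(x)$ be the total length of the jobs owned by $x$.

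\begin{lmm}\label{lmm:queue}
From a job list and $g\in\N$, one can compute rationals $0=\tau_0\le\tau_1\le\cdots$ and assign to each job, on arrival, a half-open interval of its length, so that the following hold.
\begin{enumerate}
\item Jobs with the same owner get disjoint intervals. A job arriving at stage $s$ gets an interval inside $[\tau_{s-1},\infty)$. If all lengths are integers, so are all endpoints and all $\tau_s$.
\item The limit $\tau=\lim_s\tau_s$ is at most $2^g\sum_x\m(x)\omega(x)$.
\item Call a job \emph{served} if its interval lies in $[0,\tau_s)$ for some $s$. The set $B$ of owners of unserved jobs has $\m(B)\le2^{-g}$.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $\m_s$ be a computable nondecreasing rational approximation to $\m$. Let $E_s(x)$ be the right end of the last interval given to $x$ by the end of stage $s$, or $0$ if there is none. At stage $s$, place the new jobs of each $x$ end to end, starting at $\max\{E_{s-1}(x),\tau_{s-1}\}$. Then let $\tau_s$ be the least $u\ge\tau_{s-1}$ with
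$$\sum_{x:\,E_s(x)>u}\m_s(x)\le2^{-g}.$$
This number is either $\tau_{s-1}$ or one of the finitely many nonzero $E_s(x)$, so it is computable. Item 1 is immediate.

By induction on $s$, the intervals of $x$ cover $[\tau_{s-1},E_s(x))$. By the minimality of $\tau_s$, each $u\in[\tau_{s-1},\tau_s)$ is therefore covered by intervals whose owners have total $\m$-weight above $2^{-g}$. Integrating over $u\in[0,\tau)$ gives $2^{-g}\tau\le\sum_x\m(x)\omega(x)$, which is item 2.

If $x\in B$, then $E_s(x)>\tau_s$ for all large $s$. So each finite $F\subseteq B$ has $\m_s(F)\le2^{-g}$ for all large $s$. Hence $\m(F)\le2^{-g}$, and item 3 follows.
\end{proof}

In both applications a job is a pair $(x,p)$ such that $U_x(p)$ halts. Its owner is $x$. It arrives at the first stage $s\ge\max\{x,\|p\|\}$ such that $U_x(p)$ halts within $s$ steps.

The lower bounds rest on the next lemma. A large label is cheaper for a partial program that knows $x$, but a total program can produce an equally large number without $x$.

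\begin{lmm}\label{lmm:large}
For each $x$, and all large $y$ and $T$,
\begin{align}
\K(y|x)&\le\K(y)-\I(x;\ch)+O(\log\K(x)),\label{eq:cheap}\\
\Rg(x,y)&\ge\min_{z\ge y}\K(z)-O(1),\label{eq:R}\\
\sum_{y>T}\M(x,y)&\le O(1)\sum_{y>T}\m(y).\label{eq:tail}
\end{align}
\end{lmm}
\begin{proof}
Equation~\eqref{eq:cheap} follows from \eqref{eq:sym} and Lemma~\ref{lmm:lim}. The function $G(e)=\max_{u\le e}\varphi_e(u)$ is partial computable, and is defined when $\varphi_e$ is total. Only finitely many $e$ are below $x$. So for large $y$, a total $\varphi_e$ with $\varphi_e(x)=y$ has $e\ge x$, and thus $G(e)\ge y$. As $\K(G(e))\le\K(e)+O(1)$, we get \eqref{eq:R}. Also, the left side of \eqref{eq:tail} is at most $\sum_{z>T}\m(G^{-1}(z))$, and $\m(G^{-1}(z))=O(\m(z))$ by the coding theorem.
\end{proof}

\begin{thr}\label{thr:prior}
Every sample $S$ on $X$ satisfies $-\log\M(S)\le\Lc(S)+h+O(\log(n+h))$. Some sample $S$ on $X$ satisfies $-\log\M(S)\ge\Lc(S)+h-O(n+\log\K(X))$.
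\end{thr}
\begin{proof}
\emph{Upper bound.} Take all halting pairs $(x,p)$ as jobs, with lengths $2^{-\|p\|}$. Then $\omega(x)\le1$, so Lemma~\ref{lmm:queue} gives $\tau\le2^g$. The oracle $\ch$ decides whether a given job is served, so it enumerates $B$, uniformly in $g$. By Lemma~\ref{lmm:small}, every $x\in B$ has $\I(x;\ch)\ge g-O(\log g)$. Fix $g=h+O(\log h)$ so that $X\cap B=\emptyset$.

We sample a total function $f$ as follows. Draw $u$ uniformly from $[0,2^g)$ and search for the $s$ with $\tau_{s-1}\le u<\tau_s$, giving no output if there is none. Independently for each $x\le s$, declare $x$ \emph{active} with probability $1/n$.
\begin{itemize}
\item If $x$ is active and $u$ lies in the interval of a job $(x,p)$ that has arrived by stage $s$, put $f(x)=U_x(p)$.
\item If $x$ is not active, draw $s$ fresh random bits. If they have a prefix $p$ such that $U_x(p)$ halts within $s$ steps, put $f(x)=U_x(p)$.
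\end{itemize}
All other values of $f$ are $0$. Output an index of $f$. The distribution of this index is lower semicomputable from $n$ and $g$.

Let $p_j$ be a shortest program for $y_j$ given $x_j$. Choose $i$ so that $(x_i,p_i)$ arrives last among the jobs $(x_j,p_j)$, say at stage $s_0$. This job is served, so $u$ falls in its interval with probability $2^{-g-\|p_i\|}$. In that case $s\ge s_0$. Hence $x_j\le s$, $\|p_j\|\le s$, and $U_{x_j}(p_j)$ halts within $s$ steps, for every $j$. So $f$ fits $S$ if $x_i$ is active and each other $x_j$ is inactive and draws an extension of $p_j$. The probability that $f$ fits $S$ is thus at least
$$2^{-g-\|p_i\|}\cdot\frac1n\Big(1-\frac1n\Big)^{n-1}\prod_{j\ne i}2^{-\|p_j\|}\ \ge\ \frac{2^{-g-\Lc(S)}}{3n}.$$
The coding theorem gives $-\log\M(S)\le\Lc(S)+g+\log n+\K(n,g)+O(1)$.

\emph{Lower bound.} Let $x\in X$ attain $h$. By \eqref{eq:tail}, there are arbitrarily large $y$ with $\M(x,y)=O(\m(y))$. Give $x$ such a label, and give the other inputs the label $0$. Then $-\log\M(S)\ge\K(y)-O(1)$, while \eqref{eq:cheap} gives $\Lc(S)\le\K(y)-h+O(n+\log\K(X))$.
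\end{proof}

To pass from the prior to a single program we need two more lemmas. The first shows that only one label in a hard sample can be large.

\begin{lmm}\label{lmm:two}
For each $X$ there is a $T$ such that every sample $S$ on $X$ with two labels above $T$ has $\Rg(S)\le\Lc(S)$.
\end{lmm}
\begin{proof}
Let $w$ be the first $j$ bits of $\Omega$. Given $w$, run all programs until those that have halted have weight at least $0.w$, and let $T_j$ be the largest output so far. Then $\sum_{y>T_j}\m(y)\le2^{-j}$, so the coding theorem gives $\K(y|w)\le\K(y)-j+O(1)$ for $y>T_j$. As $\K(w)\le j+O(\log j)$, any $y_a,y_b>T_j$ satisfy
$$\K(y_a,y_b)\le\K(y_a)+\K(y_b)-j+O(\log j)\le\K(y_a|x_a)+\K(y_b|x_b)-j+O(\log j)+O_X(1).$$
Describe $S$ by $X$, the positions $a$ and $b$, the pair $(y_a,y_b)$, and shortest conditional programs for the other labels. This gives $\Rg(S)\le\Lc(S)-j+O(\log j)+O_X(1)$. Take $T=T_j$ with $j$ large.
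\end{proof}

The second is a limit argument for $n$ points at once. Its proof is the weighted covering algorithm of Bar-Yehuda and Even \cite{BE81}, run with an oracle.

\begin{lmm}\label{lmm:hit}
Let $A_1,A_2,\dots\subseteq\N$ be uniformly decidable with oracle $\ch$, with $\m(A_d)\le\eta$ for all $d$. Let $\mathcal F$ be the family of $n$-element sets that meet all but finitely many $A_d$. Then some set $C$ with $\m(C)\le n\eta$ meets every member of $\mathcal F$ and is enumerable with oracle $\ch'$, uniformly in $n$ and the decision procedure.
\end{lmm}
\begin{proof}
The oracle $\ch'$ enumerates $\mathcal F$ and computes $\m$ exactly. Give each $x$ an initial balance $\m(x)$. When $Y\in\mathcal F$ appears, let $z_Y$ be the least balance of its members. Subtract $z_Y$ from the balance of each member, and put those with balance $0$ into $C$. Then $C$ meets $Y$, and $\m(C)\le n\sum_Yz_Y$. Any finite subfamily $\mathcal G\subseteq\mathcal F$ has all its members met by a single $A_d$, so
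$$\sum_{Y\in\mathcal G}z_Y\le\sum_{x\in A_d}\ \sum_{Y\ni x}z_Y\le\m(A_d)\le\eta.\qedhere$$
\end{proof}

\begin{thr}\label{thr:inf}
$h'-O(n+\log\K(X))\le\liminf_k\Delta_X(k)\le h'+O(n+\log h')$.
\end{thr}
\begin{proof}
\emph{Lower bound.} Let $x\in X$ attain $h'$. For large $\lambda$, put $y=1+\max\{z:\K(z)\le\lambda\}$. Then $\K(y)=\lambda\pm O(1)$, and every $z\ge y$ has $\K(z)>\lambda$. So $\Rg(x,y)\ge\lambda-O(1)$ by \eqref{eq:R}.

Put $w=\K(y)$. If one of the first $w$ programs halts, its running time has complexity $O(\log w)\le\lambda$, and is therefore below $y$. So the pair $(y,w)$ computes the first $w$ bits of $\ch$. Running oracle machines for $w$ steps, with queries confined to these bits, gives an approximation to $\ch'$ that converges pointwise as $\lambda\to\infty$. A shortest $\ch'$-program for $x$ makes finitely many queries, so $\K(x|y,\K(y))\le\K(x|\ch')+O(1)$ for all large $\lambda$. By \eqref{eq:sym},
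$$\K(y|x)\le\lambda-h'+O(\log\K(x)).$$
Give $x$ the label $y$, and give the other inputs the label $0$. For each large $k$, we can choose $\lambda=k+h'-O(n+\log\K(X))$ so that $\Lc(S)\le k$. Since $\Rg(S)\ge\lambda-O(1)$, the bound follows.

\medskip\emph{Upper bound.} Let $g\in\N$ be a parameter, and let $c$ be the constant of Lemma~\ref{lmm:net}. We run a separate queue for each \emph{scale} $r\ge1$. Scale $r$ has budget $k_r=2^r$ and a hash table $\pi_r$. Here $\pi_1,\pi_2,\dots$ is a computable list, without repetitions, of all maps $\{0,\dots,d-1\}\to\{1,\dots,n\}$ for $d\ge1$. We call $d$ the \emph{size} of the scale, and set $\pi_r(x)=1$ for $x\ge d$.

\medskip\emph{Step 1: the queues.} The jobs of scale $r$ are the halting pairs $(x,p)$ with $k_r/2<\|p\|\le k_r$. Such a job has the integer length $2^{k_r-\|p\|+cn}$. Let $\nu_r$ be the sum of $\m(x)2^{-\|p\|}$ over these jobs. Different scales use different program lengths, so $\sum_r\nu_r\le1$. Put $N_r=k_r+cn+g$. Lemma~\ref{lmm:queue} gives a clock with an integer limit $\tau^r\le2^{N_r}\nu_r$, and a set $B_r$ of owners of unserved jobs with $\m(B_r)\le2^{-g}$.

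Call $(r,v)$ a \emph{tick} if $v\in\N$ and $v<\tau^r$. The ticks are enumerable from $n$ and $g$, and the sum of $2^{-N_r}$ over all ticks is at most $\sum_r\nu_r\le1$. So every tick satisfies
\begin{equation}\label{eq:tick}
\K(r,v\,|\,n,g)\le N_r+O(1).
\end{equation}

\emph{Step 2: the functions.} Let $\alpha$ be the array of Lemma~\ref{lmm:net} for $n$ and $N_r$. For a tick $(r,v)$ and $b\in\{1,\dots,n\}$, define $f_{r,v,b}$ as follows.
\begin{itemize}
\item If $\pi_r(x)=b$ and $v$ lies in the interval of a job $(x,p)$ of scale $r$, output $U_x(p)$.
\item If $\pi_r(x)=j\ne b$ and $\alpha_j(v)$ has a prefix $p$ such that $U_x(p)$ halts within $r$ steps, output $U_x(p)$.
\item Otherwise output $0$.
\end{itemize}
The first test is decidable: run the queue until its clock passes $v$, after which every new interval lies beyond $v$. So $f_{r,v,b}$ is total and computable. By \eqref{eq:tick}, it has an index of complexity at most
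\begin{equation}\label{eq:size}
k_r+g+O(n+\log g).
\end{equation}

\emph{Step 3: good scales fit every sample.} Call $r$ \emph{good} if $\pi_r$ is injective on $X$ and $X\cap B_r=\emptyset$. We claim that for every large good $r$, every $S$ on $X$ with $\Lc(S)\le k_r$ has $\Rg(S)$ at most \eqref{eq:size}.

Take $T$ from Lemma~\ref{lmm:two}. By that lemma, we may assume that at most one label exceeds $T$. Let $p_j$ be a shortest program for $y_j$ given $x_j$. If all $\|p_j\|\le k_r/2$, then $\Lc(S)\le k_r/2+O_X(1)$, and memorizing $X$ gives $\Rg(S)\le k_r$ for large $r$.

Otherwise $\|p_i\|>k_r/2$ for some $i$. For large $r$ this forces $y_i>T$. The other labels are then at most $T$, so for large $r$ their shortest programs halt within $r$ steps. These programs have total length $\sigma\le k_r-\|p_i\|$. The job $(x_i,p_i)$ belongs to scale $r$ and is served. Its interval thus contains at least $2^{\sigma+cn}$ consecutive integers $v<\tau^r\le2^{N_r}$. The values $\pi_r(x_j)$ are distinct. So Lemma~\ref{lmm:net}, with the empty string in coordinate $b=\pi_r(x_i)$, gives one such $v$ for which $p_j$ is a prefix of $\alpha_{\pi_r(x_j)}(v)$ for all $j\ne i$. Then $f_{r,v,b}$ fits $S$, which proves the claim.

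\medskip\emph{Step 4: there are infinitely many good scales.} The sets $B_r$ are uniformly decidable with oracle $\ch$. Indeed, $x$ has only finitely many candidate programs at scale $r$. The oracle tells which of them halt, and then which of the resulting jobs are served.

Put $\epsilon=n!/n^n\ge2^{-2n}$. Let $A_d$ be the set of $x$ that belong to $B_r$ for at least a fraction $\epsilon/n$ of the $n^d$ scales of size $d$. These sets are also uniformly decidable with $\ch$, and Markov's inequality gives $\m(A_d)\le(n/\epsilon)2^{-g}$.

Suppose $d>\max X$ and $X\cap A_d=\emptyset$. Among the scales of size $d$, the fraction for which $B_r$ meets $X$ is less than $\epsilon$. The fraction for which $\pi_r$ is injective on $X$ equals $\epsilon$. So some scale of size $d$ is good.

Consequently, if only finitely many scales are good, then $X$ meets all but finitely many $A_d$. In that case Lemma~\ref{lmm:hit} puts some $x_i$ in a set $C$ with $\m(C)\le(n^2/\epsilon)2^{-g}\le2^{4n-g}$, enumerable from $n$, $g$ and $\ch'$. For $g\ge4n$, Lemma~\ref{lmm:small} then gives
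$$h'\ge g-4n-O(\log(n+g)).$$
This is false for a suitable $g=h'+O(n+\log h')$. For that $g$ there are infinitely many good scales, and Step 3 gives $\Delta_X(k_r)\le h'+O(n+\log h')$ at all large ones.
\end{proof}

\begin{thr}\label{thr:sup}
$\limsup_k\Delta_X(k)=h+\K(X|\ch)\pm O(n+\log\K(X))$.
\end{thr}
\begin{proof}
\emph{Upper bound.} By Lemma~\ref{lmm:lim}, there is a $T$ such that $\K(X|x_i,y)\le\K(X|x_i,\ch)+O(1)$ for all $i$ and all $y>T$. Only finitely many samples on $X$ have all labels at most $T$, and they do not affect the limit. If $y_i>T$, describe in turn $x_i$, $y_i$, $X$ and the other labels. This gives
$$\Rg(S)\le\Lc(S)+\K(x_i)+\K(X|x_i,\ch)+O(1).$$
By the chain rule relative to $\ch$, $\K(X|x_i,\ch)\le\K(X|\ch)-\K(x_i|\ch)+O(\log n+\log\K(X))$. The bound follows.

\medskip\emph{Lower bound.} Treat the code of $X$ as a single input. Theorem~\ref{thr:prior} for that input, together with \eqref{eq:tail}, gives for all large $T$
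$$\sum_{t>T}2^{-\K(t|X)}\le2^{\I(X;\ch)+O(\log\K(X))}\sum_{t>T}\m(t).$$
So there are arbitrarily large $t$ with $\K(t|X)\ge\K(t)-\I(X;\ch)-O(\log\K(X))$. For these $t$, the chain rule gives
\begin{equation}\label{eq:t}
\K(X,t)\ge\K(t)+\K(X|\ch)-O(\log\K(X)).
\end{equation}
Take such a $t>\max X$, and let $x_i$ attain $h$. Put $\ell_i=2^{x_i}+2^t$, and $\ell_j=2^{x_j}$ for $j\ne i$. The binary digits of $s=\sum_j\ell_j$ determine $X$ and $t$, so $\K(s)\ge\K(X,t)-O(1)$. There are $2^s$ samples with $y_j<2^{\ell_j}$ for all $j$. Each has cost at most some common $k=s+\K(t|x_i)+O(n)$, and no function fits two of them.

Let $\lambda(s)$ be the least $\lambda$ such that at least $2^s$ numbers have complexity at most $\lambda$. One of our samples has $\Rg(S)\ge\lambda(s)$. If the numbers are ordered by complexity, those in positions $2^{s-1}+1,\dots,2^s$ have $\m$-weight at least $2^{s-1-\lambda(s)}$. So $s\mapsto2^{s-1-\lambda(s)}$, for $s\ge1$, is a semimeasure. It is lower semicomputable, and the coding theorem gives $\lambda(s)\ge s+\K(s)-O(1)$. Using \eqref{eq:t} and then \eqref{eq:cheap},
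\begin{align*}
\Delta_X(k)&\ge\K(X,t)-\K(t|x_i)-O(n)\\
&\ge\K(X|\ch)+\K(t)-\K(t|x_i)-O(n+\log\K(X))\\
&\ge\K(X|\ch)+h-O(n+\log\K(X)).
\end{align*}
Since $t$ can be arbitrarily large, so can $k$.
\end{proof}

\end{document}
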